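# Generic Cuts by Node Splitting: A Short Proof that Max Flow Equals Min Cut for Submodular Clique Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora, Banerjee, Kalra and Maheshwari associate a flow graph with every 2 label MRF-MAP problem whose clique potentials are real valued and submodular. Their main theorem says that max flow equals min cut in this graph and that the corresponding primal and dual solutions are optimal. We prove it by a short induction. Each step splits one node in two and fixes one number, and a single submodular inequality justifies the step. The proof uses no residual graph, augmenting path, tight constraint, compactness argument or strong LP duality. For integer costs it yields an integer flow with no extra work. A separate push-relabel argument recovers their running time of $O(2^k n^3)$ for $n$ pixels and $O(n)$ cliques of size at most $k$.

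**Key words:** Higher Order MRF-MAP, Submodular Functions, Max Flow Min Cut

## 1 Introduction

Segmentation and other labeling problems in vision are often posed as the minimization of a sum of potentials, each defined on a small clique of pixels. With two labels and submodular pairwise potentials, this is a min cut problem. Arora et al. [1, 2] extended the correspondence to submodular potentials of any order, using a gadget in which capacities bound sums of edge flows. Theorem 1 of [1] states that max flow still equals min cut, and that these solve the labeling problem and its dual.

The result is also known in other forms. Cooper [3] showed that a closely related linear program is exact. Kolmogorov [4] proved an equivalent theorem about submodular flows, and later algorithms build on it [5, 6]. The flow theorem is usually reached in one of two ways:

- **Through the residual graph.** This is the route of [1] and of [4, Propositions 3 and 4], the shortest direct proof we know. One takes a maximum flow, defines residual arcs inside cliques and checks that an augmenting path would increase the flow. One then saturates the reachable cut by taking unions and intersections of tight constraints. Arcs of one clique share their capacity, so obtaining an integer flow requires a further analysis of minimal paths [4, Section 4.1].
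- **Through polyhedra.** One combines Edmonds' min-max theorem [7] with the decomposition of the base polytope of a sum [8, Theorem 44.6]. The work is then inside the quoted theorems.

**Contribution:** We give a proof that needs neither route. If the cliques are disjoint there is nothing to prove. If two cliques share a node, we give one of them a private copy and charge a price for disagreement between the copies. The copies can disagree in two ways. The union and the intersection of two opposite disagreements are both agreements, so submodularity supplies one price that handles both. These prices are the flow.

The ingredients have precedents. Copying a variable and pricing disagreement is the basic move of dual decomposition, and Choi and Darwiche [9] study it one equality constraint at a time. Fixing one number at a time, with submodularity reconciling its upper and lower bounds, is the Hahn–Banach pattern familiar from Frank's inductive proofs of the discrete separation theorem and of Hoffman's circulation theorem (see [10, 11]). As a statement, our Lemma 1 is a form of Frank's separation theorem for several functions. What we offer is its proof by splitting and the resulting direct proof of the theorem of [1].

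Section 2 recalls the linear programs and the flow graph. The proof is in Section 2.3. Section 2.4, which that proof does not use, deals with computing the flow and the cut. Section 3 compares the arguments with earlier ones.

## 2 Primal Dual Schema

Let $\mathcal P$ be a set of $n$ pixels and $\mathcal C$ a family of cliques, the largest of size $k$. The labels are $a$ and $b$. We identify a labeling with the set $A$ of pixels labeled $a$. Its energy is

$$E(A)=\sum_{p\in A}C_p^a+\sum_{p\notin A}C_p^b+\sum_{c\in\mathcal C}W_c(A\cap c).$$

Throughout, all costs are real and every $W_c$ is *submodular*:

$$W_c(X)+W_c(Y)\ge W_c(X\cap Y)+W_c(X\cup Y),\qquad X,Y\subseteq c.$$

For a vector $x$ we write $x(B)=\sum_{p\in B}x_p$. The bracket $[\cdot]$ is 1 if its argument is true and 0 otherwise.

The primal program of [1] minimizes $\sum_{p,l}C_p^lX_p^l+\sum_{c,B}W_c(B)Y_c^B$ over nonnegative variables subject to

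$$X_p^a+X_p^b=1,\qquad \sum_{B\subseteq c:\,p\in B}Y_c^B=X_p^a,\qquad \sum_{B\subseteq c:\,p\notin B}Y_c^B=X_p^b,$$

the last two for all $c$ and $p\in c$. A labeling $A$ is a 0/1 solution of value $E(A)$. The dual maximizes $\sum_pU_p$ subject to

$$U_p\le h_p^l:=C_p^l+\sum_{c\ni p}V_{c,p,l},\qquad \sum_{p\in B}V_{c,p,a}+\sum_{p\in c\setminus B}V_{c,p,b}\le W_c(B).\tag{1}$$

Multiplying these inequalities by $X_p^l$ and $Y_c^B$ and adding shows that no dual value exceeds a primal value. This weak duality is all we use.

The flow graph is built for *normalized* potentials. For these, uniform labelings cost nothing and the zero flow is feasible:

$$W_c(\emptyset)=W_c(c)=0,\qquad W_c\ge0.$$

Edmonds' greedy rule [7] shows that this loses no generality. Order $c$ as $p_1,p_2,\dots$, and put $c_i=\{p_1,\dots,p_i\}$ and $g_{p_i}=W_c(c_i)-W_c(c_{i-1})$. For $p_i\in B$, submodularity gives $g_{p_i}\le W_c(B\cap c_i)-W_c(B\cap c_{i-1})$. Hence $g(B)\le W_c(B)-W_c(\emptyset)$, with equality for $B=c$. Subtract $W_c(\emptyset)+g(B)$ from $W_c(B)$ and add $g_p$ to $C_p^a$. The energy and the primal objective change only by a constant. From now on the potentials of $\mathcal C$ are normalized.

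### 2.1 The Flow Graph

We recall the construction of [1]. Put $\kappa_p=\min(C_p^a,C_p^b)$ and $K=\sum_p\kappa_p$. Each pixel $p$ has two *terminal edges*: $s\to p$ of capacity $C_p^a-\kappa_p$ and $p\to t$ of capacity $C_p^b-\kappa_p$. We keep edges of capacity zero for convenience. Each clique $c$ has two auxiliary nodes $m_c,n_c$, an edge $m_c\to n_c$, and *conjugate edges* $p\to m_c$ and $n_c\to p$ for $p\in c$.

A *flow* $f$ is nonnegative, is conserved at all nodes except $s$ and $t$, and respects the terminal capacities. In addition, its effective flows $V_{c,p}=f(n_c,p)-f(p,m_c)$ satisfy $V_c(B)\le W_c(B)$ for all $B\subseteq c$. Its value $|f|$ is the total entering $t$.

A *cut* $(S,T)$, with $s\in S$ and $t\in T$, pays for the edges from $S$ to $T$. Terminal edges cost their capacity, and the edges $p\to m_c$ and $m_c\to n_c$ cost infinity. The crossing edges $n_c\to p$ are paid for by a cheapest *cover*. A cover is a family of sets $B\subseteq c$ whose union is the set of heads of these edges, and it costs $\sum_BW_c(B)$. (Section 3 explains why a cover must be understood to include no other pixels.)

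The cheapest cut with $T\cap\mathcal P=A$ has capacity $E(A)-K$. Indeed, the terminal edges contribute the unary costs less $K$, and each clique contributes $W_c(A\cap c)$:

- If $c\subseteq A$, placing $m_c,n_c$ in $T$ costs $0=W_c(c)$.
- Otherwise finite capacity forces $m_c,n_c\in S$, so $A\cap c$ must be covered. A single set is cheapest, since submodularity and $W_c\ge0$ give $W_c(X\cup Y)\le W_c(X)+W_c(Y)$.

### 2.2 Flows as Dual Solutions

The primal solution corresponding to a cut is the labeling $T\cap\mathcal P$. The dual solution corresponding to a flow is

$$V_{c,p,a}=V_{c,p},\qquad V_{c,p,b}=0,\qquad U_p=\kappa_p+f(p,t).$$

By conservation at $p$, the differences $h_p^a-U_p$ and $h_p^b-U_p$ are the unused capacities of the two terminal edges. So (1) holds, and the dual value is $K+|f|$.

It is convenient to treat a terminal edge $u\to v$ of capacity $\gamma$ as one more clique $\{u,v\}$. Its potential is $\gamma$ on $\{v\}$ and 0 on the other three subsets, which is submodular and normalized. A flow $\varphi$ on the edge becomes the vector with entries $\varphi$ at $v$ and $-\varphi$ at $u$. Let $\mathcal D$ be the enlarged family of cliques on $N=\mathcal P\cup\{s,t\}$.

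A flow now amounts to vectors $V_c$, $c\in\mathcal D$, such that

$$V_c(B)\le W_c(B)\quad(B\subseteq c),\qquad V_c(c)=0,\tag{2}$$

and such that the *excess* $e_p=\sum_{c\in\mathcal D:\,p\in c}V_{c,p}$ vanishes at every pixel. Its value is $e_t$. To recover the edge flows in a gadget, send the positive part of $V_{c,p}$ along $n_c\to p$ and the negative part along $p\to m_c\to n_c$.

For every $T\subseteq N$, condition (2) gives

$$e(T)=\sum_{c\in\mathcal D}V_c(T\cap c)\ \le\ \sum_{c\in\mathcal D}W_c(T\cap c)=:F(T).\tag{3}$$

Call $T$ a *sink side* if $t\in T$ and $s\notin T$. In that case $F(T)=E(T\cap\mathcal P)-K$, so the min cut capacity is the least value of $F$ on a sink side. For a flow and a sink side we have $e(T)=e_t$. Thus (3) says that no flow exceeds a cut.

### 2.3 Max Flow Min Cut Relationship for Submodular Potentials

Let a node $p$ lie in two cliques $c$ and $c'$, and let $\lambda$ be real. A *transfer* of $\lambda$ from $c$ to $c'$ at $p$ subtracts $\lambda[p\in B]$ from $W_c(B)$ and adds $\lambda[p\in B]$ to $W_{c'}(B)$. It preserves submodularity and the values on the empty set.

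**Lemma 1.** *Take any finite family of cliques with submodular potentials satisfying $W_c(\emptyset)=0$. Suppose that $\sum_cW_c(A\cap c)\ge0$ for every set $A$ of nodes. Then some sequence of transfers makes every potential nonnegative.*

*Proof.* We use induction on $\sum_c|c|-|\bigcup_cc|$. If this is zero, the cliques are disjoint, and taking $A\subseteq c$ shows that $W_c\ge0$ already.

Otherwise some node $p$ lies in two cliques $c$ and $c'$. *Split* it by replacing $p$ with a new node $p'$ in $c$ alone. Let $G$ be the sum of the potentials of the split family. It is submodular, and by hypothesis it is nonnegative on sets containing both or neither of $p,p'$.

Let $X$ minimize $G$ among the sets containing $p'$ but not $p$, and put $\lambda=G(X)$. If $Y$ contains $p$ but not $p'$, then $X\cup Y$ contains both copies and $X\cap Y$ contains neither. Therefore

$$\lambda+G(Y)\ \ge\ G(X\cup Y)+G(X\cap Y)\ \ge\ 0.\tag{4}$$

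It follows that $G(A)-\lambda[p'\in A]+\lambda[p\in A]\ge0$ for every $A$.

This is the sum obtained by transferring $\lambda$ from $c$ to $c'$ at $p$ and then splitting. The resulting family has the same clique sizes and one more node. By induction, further transfers make its potentials nonnegative. The same transfers work with $p'$ renamed $p$. ∎

**Theorem 1** (Theorem 1 of [1]). *For submodular clique potentials, the flow graph of Section 2.1 has a maximum flow, and its value equals the min cut capacity. The primal solution of every min cut and the dual solution of every max flow are optimal. In particular, the labeling of a min cut minimizes $E$. If all costs are integers, some max flow is integral.*

*Proof.* Let $\mu\ge0$ be the min cut capacity. As in the usual passage from flows to circulations, add to $\mathcal D$ a return clique $r=\{s,t\}$ with the linear potential

$$W_r(B)=\mu[s\in B]-\mu[t\in B].$$

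The new term is negative only on sink sides, where it equals $-\mu$ and $F\ge\mu$. Elsewhere $F\ge0$. So Lemma 1 applies.

Let $V_{c,p}$ be the net amount that the lemma transfers out of $c$ at $p$. The final potentials are nonnegative, so $V_c(B)\le W_c(B)$ for all $c$ and $B$. At each node, the amounts $V_{c,p}$ sum to zero over the cliques containing it, including $r$. This has three consequences:

- We have $e_p=0$ at every pixel.
- The numbers $V_c(c)\le W_c(c)=0$ sum to zero, so each is zero.
- We have $e_t=-V_{r,t}\ge-W_r(\{t\})=\mu$.

Thus $(V_c)_{c\in\mathcal D}$ is a flow of value at least $\mu$, and by (3) no flow has value above $\mu$. A max flow and a min cut therefore give dual and primal solutions of the same value $K+\mu$. Both are optimal by weak duality. With integer costs, every $\lambda$ chosen in Lemma 1 is an integer. ∎

### 2.4 Computing the Cut and the Flow

The proof of the main theorem is complete. Arora et al. also read a min cut off the residual graph and bound the time needed to find a max flow. For completeness we prove both claims, the second with an algorithm different from theirs.

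Given vectors satisfying (2), the *slack* of $B\subseteq c$ is $W_c(B)-V_c(B)$. The set $B$ is *tight* if its slack is zero. The slack is nonnegative and submodular, so unions and intersections of tight sets are tight. The sets $\emptyset$ and $c$ are always tight.

Call $p\to q$ a *residual arc* if some $c\in\mathcal D$ contains both nodes and has no tight set containing $q$ but not $p$. The next argument follows [4, Proposition 3].

**Corollary 1.** *For a max flow, the set $T\subseteq N$ of nodes not reachable from $s$ by residual arcs is the sink side of a min cut.*

*Proof.* By Theorem 1, the sink side of a min cut gives equality in (3), so it meets every clique in a tight set. No residual arc enters it, and hence $t\in T$. For $q\in T\cap c$ and $p\in c\setminus T$, choose a tight set $B_{pq}\subseteq c$ containing $q$ but not $p$. Then $T\cap c$ is $\emptyset$, $c$ or $\bigcup_q\bigcap_pB_{pq}$, so it is tight. Thus $T$ also gives equality in (3). ∎

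To find a max flow we use a variant of the push-relabel method [12, 13, 14]. It maintains (2) and keeps $e_p\ge0$ at all pixels. For each $c\in\mathcal D$ and $p\in c$ there is a counter $\ell_{c,p}$. The *level* of $p$ is $d_p=\min_{c\ni p}\ell_{c,p}$. Initially the source edges are saturated and all other vectors are zero. The counters of $s$ start at $n+2$ and all others at 0.

A *visit* to a pixel $p$ with $e_p>0$ has three steps:

1. Choose $c\ni p$ with $\ell_{c,p}=d_p$.
2. For each $q\in c$ with $d_q<d_p$ in turn, *push* from $p$ to $q$: decrease $V_{c,p}$ and increase $V_{c,q}$ by the largest $\delta\le e_p$ that preserves (2).
3. If $e_p$ is still positive, increase $\ell_{c,p}$ by one.

A *sweep* lists the pixels by nonincreasing level, and visits each in turn until its excess is zero. Sweeps are repeated until no pixel has excess.

**Lemma 2.** *At all times, for each $c\in\mathcal D$ and each integer $j\ge0$, there is a tight set $B$ with*

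$$\{q\in c:d_q<j\}\ \subseteq\ B\ \subseteq\ \{q\in c:\ell_{c,q}\le j\}.$$

*Proof.* Initially take $B=\{p\}$ if $c=\{s,p\}$ and $j\le n+1$, and $B=c$ otherwise.

A push from $p$ to $q$ in $c$ raises the slack of $B$ only if $p\in B$ and $q\notin B$. But $p\in B$ implies $d_q<d_p\le\ell_{c,p}\le j$, and so $q\in B$. Hence $B$ stays tight.

Now let $\ell_{c,p}$ rise from $j=d_p$ to $j+1$. The sets on the left can only shrink. The set on the right changes only for this $c$ and $j$, where it loses $p$. Since $e_p$ is still positive, the push to each $q\in c$ with $d_q<j$ was stopped by a tight set $X_q$ containing $q$ but not $p$. Later pushes from $p$ keep $X_q$ tight. Replace $B$ by $B\cap\bigcup_qX_q$. ∎

**Theorem 2.** *For submodular potentials given as tables, the algorithm finds a max flow and a min cut in $O\big(2^k(n^3+nk|\mathcal C|)\big)$ arithmetic operations. This is $O(2^kn^3)$ when $|\mathcal C|=O(n)$.*

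*Proof.* Suppose that no node has level $j$, and put $T_j=\{q:d_q<j\}$. Since $d_q\le\ell_{c,q}$, Lemma 2 forces $T_j\cap c$ to be tight for every $c$. So

$$e(T_j)=F(T_j)\ge0.\tag{5}$$

*Levels are bounded.* Suppose a pixel $p$ has $e_p>0$ and $d_p\ge2n+3$. Then one of the $n$ levels $j=n+3,\dots,2n+2$ is empty. The complement of $T_j$ consists of pixels and includes $p$, so its total excess is positive. Since $e(N)=0$, this contradicts (5). Hence no counter exceeds $2n+3$.

*Number of visits.* Pushes go strictly downward, so a sweep in which no level rises leaves no pixel with excess. There are therefore $O(n^2)$ sweeps. Each has at most $n$ visits that end with $e_p=0$. Every other visit raises a counter, which happens at most $(2n+3)(k|\mathcal C|+2n)$ times.

*Cost of a visit.* Each pixel takes its cliques in cyclic order, moving on when a counter rises. For Step 2, tabulate the slacks $R(B)$ for $B\subseteq c\setminus\{p\}$ in $O(2^k)$ operations. The push to $q$ has $\delta=\min(e_p,\min_{B\ni q}R(B))$. Later pushes only need minima over sets containing some other node. We can therefore eliminate $q$, keeping $\min(R(B),R(B\cup\{q\})-\delta)$ for each $B$ not containing $q$. The table halves each time, so the visit costs $O(2^k)$. Bucket sorting adds $O(n)$ per sweep, and the stated bound follows.

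*Optimality.* At the end we have a flow, and one of the levels $j=1,\dots,n+1$ is empty. Then $T_j$ is a sink side, and (5) gives $e_t=F(T_j)$. By (3), both the flow and the cut are optimal. ∎

## 3 Discussion

**What the proof removes.** A residual graph proof starts from a max flow and builds a saturated cut, so it must describe how flow can move through a clique. The proof in Section 2.3 starts from the number $\mu$, a minimum over finitely many cuts, and never modifies a flow. Inequality (4) replaces the existence argument for a max flow, the residual capacities, the augmentation step, the reachability argument and the closure of tight sets. It also replaces the minimal path analysis needed for integrality. Lemma 1 is not an efficient algorithm, because each $\lambda$ is a minimum over labelings of the whole image. That is why computation is treated separately.

**Covers.** The definition in [1] does not say explicitly that the constraints in a cover may involve only crossing edges, but the theorem requires this reading. Take one clique $\{p,q,u\}$, with $W(B)=1$ if $B$ contains exactly one of $p,q$, and $W(B)=0$ otherwise. Give $s\to p$ and $q\to t$ capacity 1 and the other terminal edges capacity 0. There is a flow of value 1. If $\{p,q\}$ were allowed to cover the edge $n_c\to q$, the cut with $T=\{q,t\}$ would have capacity 0.

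**Running time.** If every pixel lies in a clique of $\mathcal C$, then $n\le k|\mathcal C|$, so Theorem 2 also meets the bound $O(n|\mathcal C|^2k^22^k)$ of [1]. We do not analyze the augmenting path implementation of [1] itself. Push-relabel is due to Goldberg and Tarjan [12] and was carried over to submodular systems by Fujishige and Zhang [13]. The use of an empty level follows Frank and Miklós [14], and the sweeps follow the wave idea of [15]. Faster algorithms are known for small cliques with polynomially bounded integer costs [16].

## 4 Conclusions

For two labels and submodular potentials, the max flow min cut theorem of Generic Cuts follows from one fact: a shared node can be split, at a suitable price, without making a nonnegative energy negative. Splitting until the cliques are disjoint produces a maximum flow, and with it a certificate that the min cut labeling is optimal.
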